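# Bayesian Spectral Density Estimation With Unknown Variance: The Critical Integrability Exponent of the Bernstein Polynomial Prior

Claude

*Autonomous unpublished manuscript*

This article studies the pseudoposterior distribution obtained by updating the Bernstein polynomial prior for a spectral density with the Whittle likelihood. Published consistency theorems for this procedure either treat the variance as known or truncate the prior. Both restrictions are removed here, under the usual tail condition on the degree and mild conditions on the rest of the prior. Consider a linear process whose innovations have a bounded density and four moments, and whose spectral density is bounded away from 0. The pseudoposterior is shown to be $L_1$-consistent if the spectral density lies in $L_p$ for some $p>e/(e-1)\approx1.582$. This exponent cannot be lowered. For each of these priors whose tail in the variance is not extremely light, a Gaussian series is constructed with spectral density at least 1 and in every $L_p$, $p<e/(e-1)$, for which the posterior of the variance escapes to infinity along a subsequence. Given enough moments, the critical exponent for $L_r$-consistency is $re/(e-1)$. A weighted form of the consistency theorem covers fractional ARIMA processes with memory parameter in $(-1/2,1/2)$.

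KEY WORDS: Bernstein polynomial; Dirichlet process; Long memory; Maximal function; Posterior consistency; Posterior inconsistency; Spectral density; Whittle likelihood.

## 1. INTRODUCTION

The second-order structure of a centered stationary time series $\{X_t\}$ is summarized by its spectral density $f_0^*$, an even function on $(-\pi,\pi]$. Write $f_0(x)=f_0^*(\pi x)$ for $0\le x\le1$. Inference about $f_0$ is commonly based on the periodogram

$$I_n(\omega)=\frac1{2\pi n}\Big|\sum_{t=1}^nX_te^{-\mathrm it\omega}\Big|^2. \tag{1}$$

Let $x_i=2i/n$ and $U_i=I_n(\pi x_i)$ for $i=1,\dots,\nu=\lfloor(n-1)/2\rfloor$. Treating the $U_i$ as independent exponential variables leads to the likelihood of Whittle (1957),

$$L_n(f)=\prod_{i=1}^\nu f(x_i)^{-1}e^{-U_i/f(x_i)}. \tag{2}$$

Choudhuri, Ghosal, and Roy (2004) combined (2) with the Bernstein polynomial prior of Petrone (1999). They proved $L_1$-consistency for short-memory Gaussian series with a positive spectral density, assuming that $\tau_0=\int f_0$, and hence the variance $2\pi\tau_0$, is known or asymptotically known. They regarded this as a restriction of the model, because no uniformly exponentially consistent test separates $\tau_0$ from larger values. The procedure used in their computations puts a diffuse prior on $\tau$ and is not covered by their theorem.

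Later work has kept this assumption or replaced it by a truncation. Kirch, Edwards, Meier, and Meyer (2019) extended the theorem to a corrected likelihood, again with $\tau$ known. Meier, Kirch, and Meyer (2020, thm. 4.5) allowed an unknown variance in a multivariate Gaussian model, but restricted the prior to functions below a known upper bound for $f_0$. Their contraction rates, like those of Ghosal and van der Vaart (2007), use priors truncated from both sides. Tang, Kirch, Lee, and Meyer (2023) obtained uniform consistency for a broad class of non-Gaussian series, with the prior restricted to a Lipschitz ball of functions bounded away from 0. All of these results concern bounded spectral densities. For long-memory Gaussian series, Rousseau, Chopin, and Liseo (2012) proved consistency using the exact likelihood and priors with an explicit memory parameter.

The goal of this article is to find out when the untruncated procedure with unknown variance is consistent. We show that, for spectral densities bounded away from 0, the answer is governed by the integrability exponent $e/(e-1)$. Above this exponent, $L_1$-consistency holds for linear processes with regular innovations, with no continuity or boundedness of $f_0$. Below it, consistency can fail even for Gaussian series. The proof uses neither tests nor contiguity. Its main tool is a deterministic theorem showing that a peak of $f$ that is too tall for the nearby periodogram can be rebuilt so that the likelihood increases.

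Section 2 describes the prior, Section 3 states the results, and Section 4 concludes. Appendix A contains the deterministic theorem, and Appendixes B and C prove consistency and inconsistency.

## 2. BERNSTEIN POLYNOMIAL PRIOR

### 2.1 Preliminaries

We index polynomials by their degree $k\ge0$, which is one less than the order used by Choudhuri et al. (2004). Let

$$\beta_j(x)=(k+1)\binom kjx^j(1-x)^{k-j},\qquad j=0,\dots,k.$$

Each $\beta_j$ is a probability density, with mode $j/k$ if $k\geq1$, and $\sum_j\beta_j=k+1$. A *Bernstein polynomial* means a function $f=\sum_jw_j\beta_j$ with positive weights. Such a function is also a Bernstein polynomial of every higher degree.

Norms refer to Lebesgue measure on $[0,1]$. We write $|\Lambda|$ for the measure of a set and $|J|$ for the size of an index set. The letters $c$ and $C$ denote positive constants that may change from line to line.

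### 2.2 Description of the Prior and the Pseudoposterior

The prior $\Pi$ has three independent components:

- The degree $k$ has probability mass function $\rho$.
- $G$ is a Dirichlet process with base measure $MG_0$, where $M>0$ and $G_0$ is a probability measure on $[0,1]$.
- The total mass $\tau$ has Lebesgue density $\varpi$ on $(0,\infty)$.

The weights of $f$ are $w_j=\tau\,G(j/(k+1),(j+1)/(k+1)]$. Put $\alpha_j=MG_0(j/(k+1),(j+1)/(k+1)]$. Given $k$, the weights have density

$$\Gamma(M)\,\varpi(\tau)\,\tau^{1-M}\prod_{j=0}^k\frac{w_j^{\alpha_j-1}}{\Gamma(\alpha_j)},\qquad \tau=\sum_jw_j. \tag{3}$$

Let $\lambda_n$ put mass $2/n$ at each $x_i$, write $U(x_i)=U_i$, and define

$$Q(f)=\int(\log f+U/f)\,d\lambda_n.$$

Then $L_n=e^{-nQ/2}$, and the pseudoposterior is $\hat\Pi_n(df)\propto e^{-nQ(f)/2}\,\Pi(df)$.

## 3. POSTERIOR CONSISTENCY AND INCONSISTENCY

Fix $1\le r<p<\infty$.

- Assumptions on the time series:

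  (M1) $X_t=\sum_{j\in\mathbb Z}\psi_j\epsilon_{t-j}$ with $\sum\psi_j^2<\infty$. The $\epsilon_t$ are iid with mean 0, variance 1, a bounded density, and $\mathrm E|\epsilon_t|^{\max(4,2p)}<\infty$.

  (M2) There is a weight $g(x)=\prod_{l=1}^m|x-\xi_l|^{-a_l}$, with distinct $\xi_l\in[0,1]$ and $-1/(p-r)<a_l<1/r$, such that
  $$f_0\ge cg\qquad\text{and}\qquad\int(f_0/g)^pg^r<\infty .$$
  The choice $m=0$, $g=1$ is allowed. The condition then says that $f_0$ is bounded away from 0 and belongs to $L_p$.

- Assumptions on the prior:

  (P1) $\rho(k)>0$ for all $k$, and $\rho(k)\le Ce^{-ck\log k}$ for $k\ge1$.

  (P2) $G_0$ has a density bounded away from 0 and infinity.

  (P3) $\varpi$ is continuous and positive on $(0,\infty)$, and is monotone near 0 and near infinity.

**Theorem 1.** Suppose that (M1), (M2), and (P1)–(P3) hold with $p>re/(e-1)$. Then for every $\varepsilon>0$,
$$\hat\Pi_n\{f:\|f-f_0\|_r>\varepsilon\}\to0\quad\text{in probability.}$$

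**Theorem 2.** Let $1\le r<\infty$. Suppose that (P1)–(P3) hold and that $\varpi(\tau)\ge\exp(-\tau^b)$ for some $b>0$ and all large $\tau$. Then there are a function $f_0\ge1$, belonging to $L_p$ for every $p<re/(e-1)$, and sample sizes $n_m\to\infty$ such that, for the Gaussian series with spectral density $f_0$,
$$\hat\Pi_{n_m}\{f:\|f\|_r\le m\}\to0\quad\text{in probability.}$$

Since $f_0\in L_r$, Theorem 2 implies inconsistency in $L_r$. For $r=1$ it says that the posterior of the variance $2\pi\tau$ escapes to infinity along $n_m$.

*Remark 1.* Every centered stationary Gaussian series with a spectral density satisfies (M1). If $f_0$ is bounded and bounded away from 0, Theorem 1 thus gives consistency in every $L_r$, $r<\infty$. This includes all series considered by Choudhuri et al. (2004). Both theorems apply to inverse-gamma, gamma, and lognormal priors on $\tau$, and in particular to the prior in their simulations.

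*Remark 2.* Take $r=1$ and $p=2$. Under (M1) with four moments, $L_1$-consistency holds whenever $f_0/g$ is bounded above and away from 0 and all $|a_l|<1$. This covers fractional ARIMA processes with memory parameter in $(-1/2,1/2)$ whose ARMA polynomials have no roots on the unit circle. It also covers integrable power-law poles at seasonal frequencies. The prior does not use the locations or the orders of the singularities.

Condition (P1) is that of Choudhuri et al. (2004), and (P2) is slightly weaker than theirs. Condition (P3) replaces their assumption that $\tau$ is known. Theorem 1 does not contain the result of Tang et al. (2023), who treated nonlinear processes and the uniform norm with a truncated prior.

The following informal calculation explains the exponent. Suppose that $f_0$ is near 1 except for a narrow peak of height $e^{(1-a)L}$ at $x=aL/k$, with $L$ large. The function $1+e^L(1-x)^k$ covers this peak, but it rises to $e^L$ at the origin. Multiplying its second term by $(kx/aL)^j$ moves the mode toward the peak. To first order in $j$, this changes $\int\log f$ by
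$$j\int_0^{L/k}\log\frac{kx}{aL}\,dx=\frac{jL}k\log\frac1{ea}.$$
When $a<1/e$, the likelihood therefore prefers the misplaced mode. A peak of height $h$ can thus produce a fitted peak of height nearly $h^{e/(e-1)}$.

Theorem A.1 shows that no configuration is worse. It leads to a bound on posterior draws by a power of the maximal function of the periodogram (Lemma B.3), and Theorem 1 follows from a maximal inequality.

## 4. CONCLUSIONS

Consistency of the Bernstein polynomial pseudoposterior does not require a known variance or a truncated prior. Under the conditions of Section 3, what it requires over classes of spectral densities bounded away from 0 is some extra integrability, measured by the factor $e/(e-1)$. The borderline case $p=re/(e-1)$ is not settled here, and no rate of contraction is claimed.

## APPENDIX A: A GENERAL THEOREM ON PEAKS

### A.1 Geometry of the Kernels

Fix $k\ge1$ and put
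$$z(x)=\sqrt k\arcsin\sqrt x,\qquad d(x,y)=|z(x)-z(y)|,\qquad u(x)=\log\frac x{1-x},$$
$$D(s,x)=k\Big\{s\log\frac sx+(1-s)\log\frac{1-s}{1-x}\Big\}.$$
A *unit interval* is a closed interval of $d$-length 1. We have
$$k\frac{dx}{dz}=2\{kx(1-x)\}^{1/2},\qquad\frac{du}{dz}=2\{kx(1-x)\}^{-1/2}, \tag{A.1}$$
and $\{kx(1-x)\}^{1/2}$ is comparable to the $d$-distance from $x$ to the nearer endpoint of $[0,1]$. Also, $D(y,E)$ is the integral of $k|u(x)-u(E)|\,dx$ between $E$ and $y$.

The *arc* with center $s$ and height $h$ is the function $h-D(s,\cdot)$. It is concave in $u$, with derivative $k(s-x)$, so the difference of two arcs is affine in $u$. The function $\log\beta_j$ is an arc with center $j/k$.

Let $f$ be a Bernstein polynomial and $\varphi=\log f$. Then $\varphi-k\log(1-x)$ is the logarithm of a positive combination of the functions $e^{ju}$, and hence is convex in $u$. Write its derivative as $ks(x)$. The function $s(x)\in[0,1]$ is nondecreasing, with $s(0)=0$. Convexity gives the *tangent arc* at $x$,
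$$\varphi(y)\ge\varphi(x)+D(s(x),x)-D(s(x),y)\quad\text{for all }y. \tag{A.2}$$

**Lemma A.1.** Let $0<E<1$.

(a) $D(s,x)\ge d(s,x)^2$.

(b) If $x\ge E$, then $|\partial D(x,E)/\partial z(x)|\le4d(x,E)(1+\sqrt{x/E})$. If $x\le E\le3/4$, then this derivative is at most $12d(x,E)$ in absolute value, and $D(x,E)\le6d(x,E)^2$.

(c) If $E$ lies strictly between $s$ and $y\in(0,1)$, and $D(s,y)=tD(s,E)$, then
$$D(y,E)\le(t\log t-t+1)\,D(s,E).$$

*Proof.* (a) By Jensen's inequality, $D(s,x)\ge-2k\log\cos\{d(s,x)/\sqrt k\}\ge d(s,x)^2$.

(b) For $x\ge E$,
$$u(x)-u(E)\le2\frac{\sqrt x-\sqrt E}{\sqrt E}+2\frac{\sqrt{1-E}-\sqrt{1-x}}{\sqrt{1-x}}.$$
Both numerators are at most $d(x,E)/\sqrt k$. Multiplying by $k\,dx/dz$ gives the first bound. By reflection, the bound for $x\le E$ is $4d(x,E)\{1+\sqrt{(1-x)/(1-E)}\}\le12d(x,E)$. Integration gives the last claim.

(c) Regard $F=D(s,\cdot)$ as a function of $u$, so that $F'=k(x-s)$ and $F''=kx(1-x)$. The Kullback–Leibler divergence is at most the chi-squared divergence, which here says $FF''\le F'^2$. Thus $\log F$ is concave on each side of $s$. Consequently $F'(u(y))\{u(y)-u(E)\}\le D(s,y)\log t$. Insert this in the identity
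$$D(y,E)=D(s,E)-D(s,y)+F'(u(y))\{u(y)-u(E)\}.\qquad\square$$

The factor in (c) is less than 1 for $1\le t<e$. This is the source of the constant in Theorem 1.

### A.2 Rebuilding a Peak

In the next theorem, the $U_i$ are arbitrary nonnegative numbers.

**Theorem A.1.** Let $1/2<\theta<1-1/e$ and $H\ge1$. There are constants $P_0,c,C$, depending only on $\theta$ and $H$, with the following property. Let $f=\sum w_j\beta_j$ be a Bernstein polynomial of degree $k\le n$, let $P_0\le P\le k/1000$, and let $x^*\in[0,1]$. Put $d_*=d(x^*,\cdot)$ and $W=\{d_*\le5\sqrt P\}$. Suppose that

(C1) $\log f(x^*)=P$, and $\log f\le P+Hd_*$ on $[0,1]$;

(C2) $\int_WU\,d\lambda_n\le e^{\theta P}|W|$;

(C3) $\int_\Lambda U\,d\lambda_n\ge|\Lambda|\exp(-H-H\max_\Lambda d_*)$ for every unit interval $\Lambda$.

Then there are a nonempty interval of indices $J$ and numbers $v_j$ satisfying
$$w_j\le e^{CP},\qquad(k+1)^{-1}\le v_j\le e^{CP}\qquad(j\in J),$$
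such that every $\tilde f$ obtained by replacing each $w_j$, $j\in J$, by a number in $[v_j,2v_j]$ satisfies
$$Q(\tilde f)\le Q(f)-cP|J|/k.$$

*Proof.* The atoms of $\lambda_n$ are the points in $(0,1)$ of a progression with step $2/n$, and they lie in $[1/n,1-1/n]$. Nothing else about them is used, so by reflection we may assume $x^*\le1/2$. Throughout, $P$ is large.

Choose $0<\delta\le1/50$ so small that
$$t_0=\frac{1+5\delta}{1-\delta-\theta}<e,\qquad b_0=t_0\log t_0-t_0+1<1-13e\sqrt\delta. \tag{A.3}$$
Put $\gamma=\sqrt\delta/7$, $Z=z(x^*)+\sqrt P$, and $S=Z\sqrt P\geq P$. Since $P\le k/1000$, the set $\{d_*\le8\sqrt P\}$ lies in $[0,3/4]$. By (A.1), its measure is at most $CS/k$. On the part of it where $z\ge\gamma\sqrt P$,
$$k\,dx/dz\asymp Z,\qquad du/dz\asymp1/Z. \tag{A.4}$$

*Step 1: Choice of a pivot.* Let $x\in W$ and $\varphi(x)\ge\theta P$. The tangent arc at $x$ has center $s=s(x)$ and height $h=\varphi(x)+D(s,x)$. By (A.2) and (C1), $h\le\varphi(s)\le P+5H\sqrt P+Hd(s,x)$. Lemma A.1(a) now gives
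$$d(s,x)^2\le D(s,x)\le P,\qquad h\le P+6H\sqrt P. \tag{A.5}$$

Let $[A,B]$ be the component of $\{x\in W:\varphi(x)\ge\theta P\}$ containing $x^*$. For $E\in\{A,B\}$, write $s_E=s(E)$ and let $\kappa_E$ be the tangent arc at $E$. The *outer side* of $A$ is $[0,A)$, and that of $B$ is $(B,1]$. The opposite sides are called inner. Set $x_+=\max(x^*,s_A)$. If $s_A>x^*$, then $s(x)\ge x$ on $[x^*,s_A]$, so $\varphi$ is nondecreasing there. In either case, $\varphi\ge P$ on $[x^*,x_+]$ and $d_*(x_+)\le\sqrt P$.

By (A.5), $D(s(x_+),x_+)\le6H\sqrt P$, so $d(s(x_+),x_+)=o(\sqrt P)$. Hence (A.2) and Lemma A.1(b) give
$$\varphi(x)\ge\{1-24\gamma^2-o(1)\}P\ge(1-\delta/2)P\quad\text{if }0\le z(x)-z(x_+)\le2\gamma\sqrt P. \tag{A.6}$$
Define the pivot $x_0$ by $z(x_0)=z(x_+)+\gamma\sqrt P$. Then $\max(A,s_A)<x_0<B$, $d_*(x_0)\le2\sqrt P$, and $d(x_0,B)\ge\gamma\sqrt P$. Because $z(B)\ge\gamma\sqrt P$, Lemma A.1(b) shows that on the outer side of either endpoint $E>0$,
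$$|\partial D(x,E)/\partial z(x)|\le Cd(x,E)\{1+d(x,E)/\sqrt P\}. \tag{A.7}$$

*Step 2: Construction of the new weights.* For $E>0$, put
$$t_E=\{\kappa_E(x_0)-(1-\delta)P\}_+,\qquad\eta_E=t_E/|u(E)-u(x_0)|,$$
$$\tilde\kappa_A=\kappa_A-\eta_A\{u-u(A)\},\qquad\tilde\kappa_B=\kappa_B+\eta_B\{u-u(B)\}.$$
Then $\tilde\kappa_E(x_0)\le(1-\delta)P$, with equality if $t_E>0$.

Suppose $t_E>0$. By (A.5), both $t_E$ and $D(s_E,x_0)$ are at most $\{\delta+o(1)\}P$. Thus $d_*(E)<5\sqrt P$, which forces $\varphi(E)=\theta P$. It follows that
$$D(s_E,E)-D(s_E,x_0)\ge(1-\delta-\theta)P\ge P/e. \tag{A.8}$$
Both $\kappa_E$ and $\tilde\kappa_E$ are larger at $x_0$ than at $E$. So $s_E$ is on the inner side of $E$, and $\tilde\kappa_E$ is an arc whose center $\tilde s_E$ lies between $s_E$ and $E$. If $t_E=0$, then $\tilde s_E=s_E$. In all cases, $\eta_E=k|\tilde s_E-s_E|\le CS$ and $\tilde s_A\le\tilde s_B$.

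Define
$$j_A=\lfloor k\tilde s_A\rfloor,\quad j_B=\lceil k\tilde s_B\rceil,\quad J=\{j_A,\dots,j_B\},\quad T_E=f(E)\,\beta_{j_E}/\beta_{j_E}(E).$$
If $A=0$, put instead $j_A=0$, $T_A=0$, $t_A=\eta_A=0$, and $\tilde\kappa_A=-\infty$, and omit the terms indexed by $A$ in the sums below. For $j\in J$ we have $d_*(j/k)\le7\sqrt P$, and $|J|\le CS$. The direction of rounding ensures that
$$\log T_E\le\tilde\kappa_E\le\varphi\ \text{ on the inner side},\qquad\log T_E\le\tilde\kappa_E+|u-u(E)|\ \text{ on the outer side}. \tag{A.9}$$

Choose $J_0\subset J$, containing $j_A$ and $j_B$, such that $|J_0|\le C\sqrt P$ and consecutive points $j/k$, $j\in J_0$, are at $d$-distance at most 4. Put
$$F=e^{\theta P}\sum_{j\in J_0}\frac{\beta_j}{\beta_j(j/k)}+\sum_{j\in J}\frac{\beta_j}{k+1},\qquad\sum_{j\in J}v_j\beta_j=2T_A+2T_B+F.$$
Then $F\le C\sqrt Pe^{\theta P}$ everywhere, and $F\ge ce^{\theta P}$ on $[j_A/k,j_B/k]$ by Lemma A.1(b).

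Since $\beta_j(j/k)\ge1$, we have $w_j\le f(j/k)\le e^{2P}$ for $j\in J$. Likewise, the coefficient of $T_E$ is at most $T_E(j_E/k)=f(E)e^{D(j_E/k,E)}$. This is at most $e^{CP}$, by (A.9) if $j_E/k$ is on the inner side and by (A.7) otherwise. The stated bounds on $w_j$ and $v_j$ follow.

Every admissible $\tilde f$ satisfies
$$ce^{\theta P}\le\tilde f\le C\sqrt P\exp\{\max(\tilde\kappa_A,\tilde\kappa_B,\theta P)\}\quad\text{on }[A,B], \tag{A.10}$$
$$f+T_E\le\tilde f\le f+C\sqrt P\,T_E\quad\text{on the outer side of }E. \tag{A.11}$$
To see this, note that $\beta_j/\beta_{j'}$ is increasing when $j>j'$. The terms of $f$ with $j>j_B$ therefore sum to at most $T_B$ to the left of $B$, and those with $j<j_A$ sum to at most $T_A$ to the right of $A$. This gives the upper bound in (A.10). The lower bound comes from $F$ on $[j_A/k,j_B/k]$, and from the monotonicity of $T_A$ or $T_B$ on the rest of $[A,B]$. At $E$, the removed terms sum to at most $f(E)=T_E(E)$, and the inserted terms sum to at most $C\sqrt Pf(E)$. Their ratios to $T_E$ do not increase in the outward direction. Because the inserted terms include $2T_E$, (A.11) follows.

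*Step 3: The inner contribution.* Split $k\{Q(\tilde f)-Q(f)\}$ as $\Delta_0+\Delta_A+\Delta_B$, corresponding to $[A,B]$ and the two outer sides. By (C2) and (A.10), the terms containing $U$ contribute at most $CS$ to $\Delta_0$.

Let $\mu=\max(\tilde\kappa_A,\tilde\kappa_B,\theta P)-\varphi$, which is nonpositive on $[A,B]$. Between $x_0$ and $E$,
$$\mu\le-\eta_E|u-u(E)|.$$
Only the case $t_E>0$ needs proof. In that case $\tilde\kappa_E\ge\theta P$ on this interval by concavity. It also dominates the other arc at $x_0$, and hence throughout the interval, because $\tilde s_A\le\tilde s_B$. Thus $\mu\le\tilde\kappa_E-\kappa_E$, as claimed. The function $\eta_E|u-u(E)|$ is monotone and at most $P$ on this interval. Replacing $k\,d\lambda_n$ by $k\,dx$ therefore changes its integral by at most $CP$.

If $t_B<\delta P/8$, there is a further gain. By (A.4), the arcs $\tilde\kappa_E$ have $z$-derivatives at most $C\sqrt P$ on $[x_0,B]$. They therefore stay below $(1-3\delta/4)P$ on an interval of $d$-length $c\sqrt P$ to the right of $x_0$. By (A.6), on that interval
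$$\mu\le-\delta P/4\le-\eta_B|u-u(B)|-\delta P/8.$$
The interval has $k\lambda_n$-measure at least $cS$. Altogether,
$$\Delta_0\le-\sum_E\eta_ED(x_0,E)-cPS\,1\{t_B<\delta P/8\}+CS\log P. \tag{A.12}$$

*Step 4: The outer contributions.* We show that
$$\Delta_E\le b_0\eta_ED(s_E,E)+CS\sqrt P. \tag{A.13}$$
Consider $E$ together with the points of $(0,1)$ on its outer side at which $f\le e^{d_*}T_E$. Let $y$ be the outermost point of the closure of this set, and put $R=d_*(y)$. The function $\log(f/T_E)$ is convex in $u$ and vanishes at $E$, so
$$f\le e^RT_E\quad\text{between }E\text{ and }y. \tag{A.14}$$

Beyond $y$, (A.11) gives $\log(\tilde f/f)\le C\sqrt Pe^{-d_*}$, and $k\int e^{-d_*}d\lambda_n\le CZ$. Between $E$ and $y$, (A.9), (A.11), and $\varphi\ge\kappa_E$ give
$$\log(\tilde f/f)\le C\log P+(\eta_E+1)|u-u(E)|.$$
The function $|u-u(E)|$ is monotone there. By (A.1), its largest value at an atom is at most $C\{1+R+\log(n/k)\}$. Its $k\lambda_n$-integral is therefore at most $D(y,E)+C(1+R)$. So the logarithmic part of $\Delta_E$ is at most
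$$(\eta_E+1)\{D(y,E)+C(1+R)\}+C(Z+R)(1+R)\log P+CS. \tag{A.15}$$
Every term containing $U$ is nonpositive, because $\tilde f\ge f$.

If $d(E,y)>1$, let $y'$ be the point between $E$ and $y$ with $d(y',y)=1$. Otherwise let $y'=E$. Put $Y=D(s_E,y')$.

First suppose $Y\le(1+5\delta)P$. Then $R\le C\sqrt P$ by Lemma A.1(a), and (A.7) gives $D(y,E)\le D(y',E)+C\sqrt P\le CP$. Hence (A.15) is at most $\eta_ED(y',E)+CS\sqrt P$. If $\eta_E>0$ and $y'\ne E$, then $1\le Y/D(s_E,E)\le t_0$ by (A.8). Lemma A.1(c) now gives (A.13).

Next suppose $Y>(1+5\delta)P$. Then $y'\ne E$ and $R\le C\sqrt Y$. Convexity of $D(s_E,\cdot)$ in $u$, together with (A.8) when $t_E>0$, gives
$$\eta_E|u(y')-u(E)|\le e\,t_EY/P\le3\delta Y.$$
All points between $E$ and $y'$ are at $d$-distance at least 1 from both 0 and 1, so $|u(y')-u(E)|\le CR$. By (A.5) and (A.9),
$$\log T_E(y')\le P-(1-3\delta)Y+C\sqrt Y\le-\delta Y.$$
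Since $\log T_E$ is concave in $u$ and positive at $E$, this bound holds on the whole unit interval $\Lambda$ between $y'$ and $y$. There, (A.11) and (A.14) give
$$\frac1f-\frac1{\tilde f}\ge\frac{T_E}{f(f+T_E)}\ge\tfrac12e^{\delta Y-2R}.$$
By (A.1), $k|\Lambda|\ge c\{1+z(x^*)\}/(1+R)\ge cS/\{P(1+R)\}$. So by (C3), the terms containing $U$ contribute at most $-S\exp(\delta Y-C\sqrt Y)$. By (A.7), (A.15) is at most $CSY^2$. Therefore $\Delta_E\le0$, and (A.13) holds again.

*Step 5: Conclusion.* Adding (A.12) and (A.13),
$$k\{Q(\tilde f)-Q(f)\}\le\sum_E\eta_E\{b_0D(s_E,E)-D(x_0,E)\}-cPS\,1\{t_B<\delta P/8\}+CS\sqrt P.$$
If $\eta_A>0$, then $A<s_A<x_0$, so the term for $A$ is nonpositive. If $\eta_B>0$, then
$$D(x_0,B)\ge D(s_B,B)-13\sqrt\delta\,P.$$
This is immediate when $x_0\le s_B$. Otherwise it follows from Lemma A.1(b), since $d(s_B,B)\le\sqrt P$ and $d(s_B,x_0)^2\le\{\delta+o(1)\}P$. By (A.3) and (A.8), the term for $B$ is thus at most $-cP\eta_B$. Finally, if $t_B\ge\delta P/8$, then (A.4) gives $\eta_B\ge cS$. In every case, the right side is at most $-cPS\le-c'P|J|$. $\square$

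## APPENDIX B: PROOF OF THEOREM 1

Let $\mathcal Mh(x)$ be the supremum of the averages of $|h|$ over subintervals of $[0,1]$ containing $x$. Besides standard inequalities, we use two published results.

- If $p>1$ and $v(x)=\prod_l|x-\xi_l|^{b_l}$, with distinct $\xi_l$ and $-1<b_l<p-1$, then $\int(\mathcal Mh)^pv\le C\int|h|^pv$. This is a special case of the theorem of Muckenhoupt (1972).
- If independent variables $\epsilon_j$ have densities bounded by $K$ and $\sum b_j^2=1$, then $\Pr(|\sum b_j\epsilon_j|\le t)\le2\sqrt2Kt$ (Rudelson and Vershynin 2015). The bound extends from finite to infinite sums by taking limits.

### B.1 Properties of the Periodogram

Call $(x_i-2/n,x_i]$ the $i$th *cell*. Group the cells into consecutive *blocks* of $N$ cells, the last block having between $N$ and $2N-1$ cells. Let $\bar U_N$ be the step function equal on each block to the average of its $U_i$, and equal to 1 outside the cells.

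**Lemma B.1.** Under (M1) and (M2), the following hold.

(a) $\mathrm EU_i^p\le C\{\mathcal Mf_0(x)\}^p$ for $x$ in the $i$th cell.

(b) $\mathrm E\int(\log U)^2d\lambda_n\le C$.

(c) If $N\to\infty$ and $N/n\to0$, then $\mathrm E\|\bar U_N-f_0\|_1\to0$.

(d) For every interval $\Lambda\subset[0,1]$, with constants depending only on the law of $\epsilon_t$,
$$\Pr\Big\{\int_\Lambda U\,d\lambda_n<c|\Lambda|\operatorname*{ess\,inf}_\Lambda f_0\Big\}\le\frac C{n|\Lambda|}.$$

*Proof.* The mean $\mathrm EI_n$ is the convolution of $f_0^*$ with the Fejér kernel. This kernel is at least $cn$ for $|\omega|\le\pi/n$ and at most $Cn/(1+n^2\omega^2)$ for $|\omega|\le\pi$. Thus, for $x$ in the $i$th cell,
$$cn\int_{|y-x_i|\le1/n}f_0(y)\,dy\le\mathrm EU_i\le C\mathcal Mf_0(x). \tag{B.1}$$
The Marcinkiewicz–Zygmund and Minkowski inequalities give $\mathrm EU_i^p\le C(\mathrm EU_i)^p$, which proves (a).

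Each $U_i$ is the sum of the squares of two linear forms in the innovations, one of which has variance at least $\mathrm EU_i/2$. Hence $\Pr(U_i\le t\,\mathrm EU_i)\le C\sqrt t$. With Markov's inequality, this gives $\mathrm E\log^2(U_i/\mathrm EU_i)\le C$. Next, $(\log_+\mathrm EU_i)^2\le\mathrm EU_i$, and $\int\mathrm EU\,d\lambda_n\le C$ by Parseval's identity. Finally, $(\log_-t)^2$ is convex and nonincreasing, so (B.1) gives
$$\int(\log_-\mathrm EU)^2d\lambda_n\le C+C\int(\log_-f_0)^2.$$
The last integral is finite because $f_0\ge cg$. This proves (b).

For (c), first suppose that only finitely many $\psi_j$ are nonzero. Then $\mathrm EU_i-f_0(x_i)\to0$ uniformly. The sum over a block is a quadratic form in the innovations with bounded operator norm and rank at most $4N$, so its variance is at most $CN$. This proves (c) in that case. In general, truncate $\psi$ to $\psi'$. By Parseval's identity and the Cauchy–Schwarz inequality, this changes $U$ in $L_1(\lambda_n\times\Pr)$, and $f_0$ in $L_1$, by at most $C\|\psi-\psi'\|_{\ell_2}$, uniformly in $n$.

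For (d), we may assume that $n|\Lambda|$ is large, so that $\Lambda$ contains $N\asymp n|\Lambda|$ frequencies. The real and imaginary parts of their Fourier coefficients form a vector $T\epsilon\in\mathbb R^{2N}$ with $\|T\epsilon\|^2=\sum_{x_i\in\Lambda}U_i$. Let $\Sigma(h)$ be the covariance matrix of this vector when the spectral density is $h$. It is linear and monotone in $h$, and $\Sigma(1)$ is half the identity. The lower bound on the Fejér kernel gives $\operatorname{tr}\Sigma(1_\Lambda)\ge cN$. So at least $c'N$ eigenvalues of $\Sigma(1_\Lambda)$ exceed $c'$.

Let $b=\operatorname{ess\,inf}_\Lambda f_0$. Since $TT'=\Sigma(f_0)\ge b\Sigma(1_\Lambda)$, we have $T'T\ge c'bV$ for an orthogonal projection $V$ of finite rank $N'\ge c'N$. The form $\epsilon'V\epsilon$ has mean $N'$ and variance at most $CN'$. Chebyshev's inequality completes the proof. $\square$

### B.2 Preliminary Localization

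The next step compares the numerator and denominator of the posterior directly, in the spirit of Shalizi (2009) and Tang et al. (2023). It gives no control of the height of $f$ on small sets.

**Lemma B.2.** Assume (M1), (M2), (P1), (P2), and $\varpi>0$. There is a sequence $\delta_n\to0$ such that $\hat\Pi_n(k>\delta_nn/\log n)\to0$ in probability. Moreover, for every $\varepsilon>0$, the posterior probability that $|\log(f/f_0)|>\varepsilon$ on a set of measure greater than $\varepsilon$ tends to 0 in probability.

*Proof.* Put $Q_0=\int(1+\log f_0)$ and $\Psi(t)=t-1-\log t\geq0$. Fix $\varepsilon>0$. Truncating $f_0$ above and below and then approximating it boundedly gives a continuous $f_1>0$ with $\int(\log f_1+f_0/f_1)<Q_0+\varepsilon$. By Lemma B.1(c), $Q(f_1)$ converges in probability to this integral. The set $\{f_1\le f\le e^\varepsilon f_1\}$ has positive prior mass by Bernstein's approximation theorem and (3), and $Q(f)\le Q(f_1)+\varepsilon$ on it. As $\varepsilon$ is arbitrary,
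$$\int e^{-nQ/2}d\Pi\ge\exp[-n\{Q_0+o_P(1)\}/2]. \tag{B.2}$$

For all $f$, $Q(f)\ge\int(1+\log U)\,d\lambda_n=O_P(1)$. For each fixed $A>0$, (P1) gives
$$\Pi(k>An/\log n)\le e^{-cAn}\quad\text{for large }n, \tag{B.3}$$
with $c$ independent of $A$. It therefore suffices to consider $k\le An/\log n$ with $A$ fixed and large.

Take $N=\lfloor(\log n)^{1/3}\rfloor$, and let $K_n$ be the union of the blocks contained in $[1/N,1-1/N]$. There $|(\log f)'|\le kN$, so the oscillation of $\log f$ on each block is $o(1)$, uniformly in $f$. Let $f^+$ denote the blockwise maximum of $f$. A block $\Lambda\subset K_n$ contributes to $Q(f)$ at least
$$|\Lambda|\{1+\log\bar U_N+\Psi(\bar U_N/f^+)-o(1)\}.$$
The remaining frequencies contribute at least $-o_P(1)$ by Lemma B.1(b). By Lemma B.1(b), (c), and Jensen's inequality, $\log\bar U_N$ is bounded in $L_2(dx\times\Pr)$ and converges in measure to $\log f_0$. It thus converges in $L_1(dx\times\Pr)$. Hence, uniformly in $f$,
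$$Q(f)\ge Q_0+\int_{K_n}\Psi(\bar U_N/f^+)\,dx-o_P(1). \tag{B.4}$$

Drop the integral in (B.4) and use (B.2) and (B.3). This shows that $\hat\Pi_n(k>\delta n/\log n)\to0$ for each $\delta>0$, and hence for some sequence $\delta_n\to0$. For the functions in the second assertion, the integral in (B.4) exceeds a positive constant, uniformly and with probability tending to 1. Comparison with (B.2) completes the proof. $\square$

### B.3 An Envelope for the Posterior

For $k\ge1$, smooth the weight by setting
$$g_k(x)=\prod_l\Big(|x-\xi_l|+\sqrt{\xi_l(1-\xi_l)/k}+1/k\Big)^{-a_l}.$$
Using (A.1) and $x(1-x)\le\xi(1-\xi)+|x-\xi|$, we obtain
$$|\log g_k(x)-\log g_k(y)|\le H_0d(x,y),\qquad|\log g_k|\le C\log(2k), \tag{B.5}$$
with $H_0$ independent of $k$. Also, $g_k\asymp g$ at points whose $d$-distance from every $\xi_l$ exceeds a fixed positive constant. By (A.1), the $d$-balls satisfy $|B(x,tR)|\le Ct^2|B(x,R)|$ for $t\ge1$. Define
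$$U_k^*(x)=\sup_{R\ge1}\frac1{|B(x,R)|}\int_{B(x,R)}U\,d\lambda_n.$$

**Lemma B.3.** In addition to the assumptions of Lemma B.2, suppose that $\log\varpi(e^s)$ is Lipschitz in $s$. Let $e/(e-1)<q<2$. There is a constant $C$ such that the following event has posterior probability tending to 1 in probability: either $k=0$ and $f\le C$, or $1\le k\le n$ and
$$f\le Cg_k\{1+(U_k^*/g_k)^q\}\quad\text{on }[0,1]. \tag{B.6}$$

*Proof.* Put $k_n=\delta_nn/\log n$.

*A lower bound for the data.* With probability tending to 1,
$$\int_\Lambda U\,d\lambda_n\ge c|\Lambda|\min_\Lambda g_k\quad\text{for all }1\le k\le k_n\text{ and all unit intervals }\Lambda. \tag{B.7}$$
Indeed, for each integer $h\ge0$ with $2^h<2k_n$, divide $[0,1]$ into $\lceil C_12^{h/2}\rceil$ pieces of equal length in $\arcsin\sqrt x$. Let $C_1$ be large and $2^{h-1}<k\le2^h$. Then every unit interval contains a piece of comparable measure at $d$-distance at least $c$ from all $\xi_l$, and $f_0\ge cg_k$ on that piece. The $i$th piece from the nearer endpoint has measure at least $ci2^{-h}$. By Lemma B.1(d), the probability of a failure on some piece is at most $C\sum_h2^h(1+h)/n\le C\delta_n$. From now on, assume (B.7).

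*A crude bound for $f$.* Let $\zeta=10^{-4}$. By Lemma B.2, we may assume that $k\le k_n$ and that $f\le C$ outside a set of measure $2\zeta$. This settles the case $k=0$. Let $k\geq1$, and suppose by symmetry that $f$ is largest at some $x\le1/2$. There is a $y\in[x,x+3\zeta]$ with $f(y)\le C$. Since $f(y)/(1-y)^k$ is increasing in $y$, we get $\max f\le C(1-6\zeta)^{-k}$. By (B.5),
$$\log(f/g_k)\le C_2+8\zeta k.$$
Any value $P\ge5C_2$ of $\log(f/g_k)$ therefore satisfies $P\le k/1000$.

*Reduction to Theorem A.1.* Put $\theta=1/q$ and $H_1=q(H_0+2)$. Given $x$, let $x^*$ maximize $\log(f/g_k)-H_1d(x,\cdot)$, and set $P=\log\{f(x^*)/g_k(x^*)\}$. Divide both $f$ and $U$ by $g_k(x^*)$, which leaves differences of $Q$ unchanged. By (B.5) and (B.7), conditions (C1) and (C3) hold with a fixed $H$.

Call $f$ *improvable* if, for some $x$, we have $P\ge P_1=\max(P_0,5C_2,1)$ and (C2) holds. Suppose that $f$ is not improvable. For each $x$, either $f(x)/g_k(x)\le e^P\le e^{P_1}$, or
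$$e^{\theta P}g_k(x^*)<\frac1{|W|}\int_WU\,d\lambda_n\le C\{1+d(x,x^*)\}^2U_k^*(x).$$
In the second case, (B.5) and the choice of $H_1$ give
$$f(x)/g_k(x)\le e^{P-H_1d(x,x^*)}\le C\{U_k^*(x)/g_k(x)\}^q.$$
Thus (B.6) holds.

*Improvable functions have small posterior mass.* Fix $1\le k\le k_n$, an interval $J$, and an integer $l\ge1$. Consider the improvable $f$ for which Theorem A.1 yields this $J$ with $\lceil P\rceil=l$. Undo the normalization and put $\Xi=(2k)^{Cl}$. Then
$$w_j\le\Xi,\quad\Xi^{-1}\le v_j\le\Xi\quad(j\in J),\qquad\tau\ge\max f/(k+1)\ge\Xi^{-1}.$$
Replacing $w_J$ by any point of the box $V=\prod_{j\in J}[v_j,2v_j]$ therefore changes $\log\tau$ by at most $C\log\Xi$.

Condition on $k$ and the weights outside $J$, and let $\mu(dw_J)=\prod_{j\in J}\alpha_jw_j^{\alpha_j-1}dw_j$. By (3), the conditional posterior has a $\mu$-density $h$ proportional to $e^{-nQ/2}\varpi(\tau)\tau^{1-M}$. Theorem A.1 and the Lipschitz assumption give
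$$h(w_J)\le\Xi^Ce^{-cl|J|n/k}\inf_Vh\le\Xi^Ce^{-cl|J|n/k}/\mu(V).$$
Since $\alpha_j\ge c/k$ and $\sum_j\alpha_j=M$,
$$\mu(V)=\prod_{j\in J}v_j^{\alpha_j}(2^{\alpha_j}-1)\ge\Xi^{-M}(c/k)^{|J|},\qquad\mu\big((0,\Xi]^J\big)\le\Xi^M.$$
The resulting bound on $h(w_J)$ does not depend on $V$. The functions under consideration thus lie in a set of conditional posterior probability at most
$$\Xi^C(Ck)^{|J|}e^{-cl|J|n/k}\le\exp\{l|J|(C-c/\delta_n)\log n\}\le n^{-3l}$$
for large $n$. Sum over $l$ and over the at most $n^2$ intervals $J$, and then average over $k$. The total is $O(1/n)$. $\square$

### B.4 Completion of the Proof

First suppose that $\log\varpi(e^s)$ is Lipschitz. Choose $q$ with $e/(e-1)<q<\min(2,p/r)$, and take $r'>r$ close to $r$.

If $k\le n$ and $d(x,x')\le1$, then $U_k^*(x)\le C\mathcal M\bar U_1(x')$. Divide $[0,1]$ into intervals of $d$-length between $1/2$ and 1. On each of them $g_k$ varies by a bounded factor, and $g_k\asymp g$ on a subset of comparable measure. Hence (B.6) and Hölder's inequality give
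$$\int f^{r'}\le C\int g^{r'}\{1+(\mathcal M\bar U_1/g)^{qr'}\}\le C+C\Big\{\int(\mathcal M\bar U_1)^pg^{r-p}\Big\}^{qr'/p}.$$
The second inequality needs $qr'<p$ and integrability of $g$ to the powers $r'$ and $r'(p-qr)/(p-qr')$. These conditions hold for $r'$ near $r$, because all $a_l<1/r$. The same Hölder inequality shows that $f_0\in L_{r'}$.

The exponents $a_l(p-r)$ of the weight $g^{r-p}$ lie in $(-1,p-1)$. Lemma B.1(a) and two applications of Muckenhoupt's inequality yield
$$\mathrm E\int(\mathcal M\bar U_1)^pg^{r-p}\le C+C\int(\mathcal Mf_0)^pg^{r-p}\le C+C\int f_0^pg^{r-p}<\infty.$$
Thus, outside a set of vanishing posterior mass, $\|f\|_{r'}$ is bounded by a statistic that is $O_P(1)$. On bounded subsets of $L_{r'}$, convergence in measure implies convergence in $L_r$. Lemma B.2 now gives the assertion of Theorem 1.

Finally, let $\varpi$ satisfy (P3), and put $h_0(s)=e^s\varpi(e^s)$. Integrability, continuity, and monotonicity of $\varpi$ in the tails imply $\sum_{j\in\mathbb Z}\sup_{[j,j+1]}h_0<\infty$. Hence $h_1(s)=\sup_th_0(t)e^{-|s-t|}$ is integrable, dominates $h_0$, and has a Lipschitz logarithm. Let $\varpi_1$ be the probability density proportional to $h_1(\log\tau)/\tau$. Its pseudoposterior $\hat\Pi_n^1$ is consistent by what was just proved. The ratio $\varpi/\varpi_1$ is bounded, and is bounded away from 0 on compact subsets of $(0,\infty)$. So for every measurable set $\mathcal A$,
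$$\hat\Pi_n(\mathcal A)\le C\,\hat\Pi_n^1(\mathcal A)\big/\hat\Pi_n^1(|\tau-\tau_0|\le\tau_0/2).$$
The denominator tends to 1 in probability, which completes the proof. $\square$

## APPENDIX C: PROOF OF THEOREM 2

The theorem follows by iterating the next lemma.

**Lemma C.1.** Let the prior be as in Theorem 2. Let $F\ge1$ be smooth on $[0,1]$, let $1\le p<re/(e-1)$, and let $A>0$. Along a sequence $K\to\infty$, there are smooth functions $F_K\ge F$ and sample sizes $n=n_K\to\infty$ such that $\|F_K-F\|_p\to0$ and
$$\mathrm E\,\hat\Pi_n(\|f\|_r\le A)\to0,$$
where the expectation is under the Gaussian series with spectral density $F_K$.

To deduce Theorem 2, take $1\le p_m\uparrow re/(e-1)$ and $F^{(0)}=1$. Choose $F^{(m)}\ge F^{(m-1)}$ and increasing $n_m$ such that $\|F^{(m)}-F^{(m-1)}\|_{p_m}\le2^{-m}$ and, under $F^{(m)}$, $\mathrm E\hat\Pi_{n_m}(\|f\|_r\le m)\le1/m$. Covariances depend continuously on the spectral density in $L_1$. We may therefore also require that step $m$ change the law of $(X_1,\dots,X_{n_{m-1}})$ by at most $2^{-m}$ in total variation. The limit $f_0$ has the required integrability, and under $f_0$ the $m$th expectation is at most $1/m+2^{-m}$.

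The rest of this appendix proves the lemma.

### C.1 Construction

Choose $0<a<1/e$ and $s>1/r$ close enough to these bounds that
$$(1-a)sp<1,\qquad(s-1)b<1,\qquad\sigma=\frac1{rs}>1-2a.$$
Put
$$t=\frac{1-\sigma}2<a,\qquad c_0=\frac{(1-\sigma)\log\{1/(ea)\}}{3\log(a/t)},\qquad\varepsilon=\min(c_0/2,1),\qquad\varepsilon_1=\varepsilon^2/10.$$

Let $R(k)=-\log\rho(k)>0$. For $B>0$, let $K$ minimize $\log R(k)-\frac12\log k+B/k$ over $k\ge1$. A minimizer exists by (P1), and $K\to\infty$ as $B\to\infty$. Minimality and the inequalities $1-1/y\le\log y\le y-1$ give
$$R(k)\ge R(K)+\Omega_0(1-K/k)\quad(k\ge1),\qquad\Omega_0=(\tfrac12+B/K)R(K).$$
Set
$$L=s\log K,\qquad n=\lfloor\varepsilon\Omega_0K/L^2\rfloor,\qquad\Omega=nL^2/(4K).$$
Then $R(K)\le C\Omega$, $K=o(\Omega)$, $n\ge cK^2/\log K$, and $\log n\le C\log\Omega$. For large $K$,
$$R(k)\ge R(K)+2\Omega\ \text{ if }k>(1+\varepsilon)K,\qquad R(k)\ge R(K)-\varepsilon\Omega/2\ \text{ if }k\ge K/(1+\varepsilon_1). \tag{C.1}$$

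Let $0\le\chi\le1$ be smooth, supported in $[-1,2]$, and equal to 1 on $[0,1]$. Let $b_K$ be the kernel $\beta_{\lfloor K/2\rfloor}$ of degree $K$, scaled to have maximum $\log K$. Define
$$F_K(x)=F(x)+b_K(x)+e^L(1-x)^K\chi(Kx-aL).$$
The last term is the narrow peak described in Section 3. The middle term prevents the posterior from choosing a small degree. We have
$$\|F_K-F\|_p^p\le C(\log K)^pK^{-1/2}+CK^{(1-a)sp-1}\to0.$$

### C.2 Lower Bound for the Denominator

We first find a nonnegative combination $G_K$ of at most $K^{2/3}+2$ kernels of degree $K$ with $F\le G_K\le F+C/K$. The argument adapts the moment matching of Ghosal and van der Vaart (2001).

Since $F$ is smooth, its classical Bernstein approximation plus a suitable constant lies between $F+1/K$ and $F+C/K$. Substituting $x=\sin^2(\vartheta/2)$ makes each $\beta_j$ a cosine polynomial of degree $K$. On the line $\operatorname{Im}\vartheta=y$, its modulus is at most $(K+1)\cosh^Ky\le(K+1)e^{Ky^2/2}$. Taking $|y|=m/K$ shows that its $m$th Fourier coefficient is at most $(K+1)e^{-m^2/(2K)}$ in modulus. By Carathéodory's theorem for cones, at most $K^{2/3}+2$ kernels suffice to match the total weight and all cosine coefficients of order at most $K^{2/3}$. The resulting uniform error is at most $CK^2e^{-K^{1/3}/2}\le1/K$, as required.

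Let $v_j$ be the weights of $G_K+b_K+e^L(1-x)^K$, and let
$$\mathcal N=\{k=K,\ v_j\le w_j\le v_j+K^{-2}\text{ for all }j\}.$$
On $\mathcal N$ we have $1\le\tau\le C+K^{s-1}$, so $\varpi(\tau)\tau^{1-M}\ge e^{-o(K)}$. Integrate the other factors of (3), using $c/K\le\alpha_j\le1$. A coordinate with $v_j=0$ contributes at least $K^{-2\alpha_j}$. Each of the $O(K^{2/3})$ other coordinates contributes at least $K^{-C}$. Thus $\Pi(\mathcal N)\ge e^{-R(K)-o(K)}$.

For $f\in\mathcal N$, we have $F_K\le f\le F_K+C/K+e^{L-Kx}$. Whatever the data, it follows that
$$Q(f)-Q(F_K)\le\frac CK+\int_0^\infty\log(1+e^{L-Kx})\,dx=\frac{L^2/2+O(1)}K.$$
Therefore
$$\int\frac{L_n(f)}{L_n(F_K)}\,d\Pi\ge\exp[-R(K)-\{1+o(1)\}\Omega]. \tag{C.2}$$

### C.3 Comparison With Independent Exponentials

Let $\mathbb P$ be the Gaussian law of $(X_1,\dots,X_n)$ under $F_K$, with covariance matrix $\Sigma$. Write $F_K^*$ for the spectral density on the circle, and let $\omega_l=2\pi l/n$. Let $\mathbb W$ be the centered Gaussian law whose covariance is circulant with eigenvalues $2\pi F_K^*(\omega_l)$. Under $\mathbb W$, the variables $E_i=U_i/F_K(x_i)$ are independent standard exponentials. The Kullback–Leibler divergence satisfies
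$$2\,\mathrm{KL}(\mathbb P,\mathbb W)=\sum_{l=0}^{n-1}\Big\{\frac{\mathrm EI_n(\omega_l)}{F_K^*(\omega_l)}-1\Big\}+\sum_{l=0}^{n-1}\log\{2\pi F_K^*(\omega_l)\}-\log\det\Sigma.$$

The function $F_K^*\ge1$ has total variation $V\le CK^{(1-a)s}$, and $\sum_l|F_K^*(\omega_l+\omega)-F_K^*(\omega_l)|\le V(1+n|\omega|)$. Integrating against the Fejér kernel bounds the first sum by $CV\log n$. The determinant of $\Sigma$ is a product of finite-past prediction variances. Each is at least the infinite-past variance, which by Kolmogorov's formula equals $\exp\{(2\pi)^{-1}\int_{-\pi}^\pi\log(2\pi F_K^*)\}$ (Brockwell and Davis 1991, sec. 5.8). The last two terms are therefore bounded above by a Riemann sum error, which is at most $V$.

Hence $\mathrm{KL}(\mathbb P,\mathbb W)=o(\Omega)$. Every event $\mathcal E$ satisfies the entropy inequality
$$\mathbb P(\mathcal E)\log\{1/\mathbb W(\mathcal E)\}\le\mathrm{KL}(\mathbb P,\mathbb W)+\log2.$$
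So events of $\mathbb W$-probability at most $e^{-c\Omega}$ have $\mathbb P$-probability tending to 0, and we may discard finitely many of them.

For a set $I\subset[0,1]$, let $Q_I$ be the part of $Q$ coming from frequencies in $I$. For a nonrandom set $\mathcal A$ of parameters, apply Fubini's theorem and Markov's inequality to the likelihood ratio outside $I$. Except on an event of $\mathbb W$-probability at most $e^{-\varepsilon\Omega/4}$, this gives
$$\int_{\mathcal A}\frac{L_n(f)}{L_n(F_K)}\,d\Pi\le e^{\varepsilon\Omega/4}\,\Pi(\mathcal A)\,\sup_{f\in\mathcal A}e^{-n\{Q_I(f)-Q_I(F_K)\}/2}. \tag{C.3}$$

### C.4 Upper Bounds for the Numerator

*Large degrees.* Let $\mathcal A=\{k>(1+\varepsilon)K\}$ and $I=\emptyset$. By (P1), $\sum_ke^{-\vartheta R(k)}<\infty$ for every $\vartheta>0$. Taking $\vartheta$ small, and using (C.1) and $R(K)\le C\Omega$, gives $\Pi(\mathcal A)\le Ce^{-R(K)-3\Omega/2}$. By (C.2) and (C.3), $\hat\Pi_n(\mathcal A)\to0$.

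*Small degrees.* Let $\mathcal A=\{k<K/(1+\varepsilon_1)\}$ and $I=\{|x-y_K|\le K^{-1/2}\}$, where $y_K=\lfloor K/2\rfloor/K$. Divide $I$ into $\lceil\sqrt K\log K\rceil$ equal pieces. Uniformly over $\mathcal A$, the function $h=\log(f/F_K)$ has oscillation $o(1)$ on each piece.

Consider a piece containing $N$ frequencies. Let $\bar E$ be the average of its $E_i$, and let $h^+$ be the maximum of $h$ on it. Its contribution to $n\{Q_I(f)-Q_I(F_K)\}/2$ is at least
$$N\{\Psi(\bar Ee^{-h^+})-\Psi(\bar E)-o(1)\}.$$
Chernoff's bound gives $\mathbb W\{N\Psi(\bar E)>y\}\le2e^{-y}$, so $e^{N\Psi(\bar E)/2}$ has mean at most 3. The pieces are independent and their number is $o(\Omega)$. We may therefore assume that $\sum N\Psi(\bar E)\le\Omega=o(nK^{-1/2})$.

On this event, for large $K$,
$$Q_I(f)-Q_I(F_K)\ge cK^{-1/2}\quad\text{for all }f\in\mathcal A. \tag{C.4}$$
To prove this, use the variable $v=\sqrt K\{u-u(y_K)\}/4$, whose range on $I$ tends to $[-1,1]$. If (C.4) failed for every $c>0$, then along a subsequence both $\bar E$ and $\bar Ee^{-h^+}$ would tend to 1 in measure as functions of $v$. Along a further subsequence, $h\to0$ almost everywhere. Now $\log f+2v^2/(1+\varepsilon_1)$ is convex in $v$, because the second derivative of $\log f$ in $u$ is at least $-k/4$. Also, $\log F_K=\log\log K-2v^2+o(1)$ uniformly on $I$. Thus $h-2\varepsilon_1v^2/(1+\varepsilon_1)$ is convex up to a uniform $o(1)$ error. Its limit would be strictly concave, a contradiction.

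Since $nK^{-1/2}/\{R(K)+\Omega\}\to\infty$, (C.2)–(C.4) give $\hat\Pi_n(\mathcal A)\to0$.

*Intermediate degrees.* Let
$$\mathcal A=\{K/(1+\varepsilon_1)\le k\le(1+\varepsilon)K,\ \|f\|_r\le A\},\qquad I=(0,L/K].$$
We have $\int_I\log F_K\,d\lambda_n=O(L/K)$, and $I$ contains $O(\Omega/L)$ frequencies. By Chernoff's bound for $\sum_{x_i\in I}E_i$, we may assume that
$$nQ_I(F_K)/2\le\varepsilon\Omega/2. \tag{C.5}$$
Let $\Lambda=[aL/K,(aL+1)/K]$. By Lemma B.1(d), with $\mathbb P$-probability tending to 1, $\int_\Lambda U\,d\lambda_n\ge ce^{(1-a)L}/K$.

Represent $f\in\mathcal A$ with degree $k=\lfloor(1+\varepsilon)K\rfloor$. Let $m$ be the maximum of $\log f$ on $\Lambda$, attained at $y$. By (A.2), there is a real number $j\ge0$ such that
$$\log f(x)\ge m+j\{u(x)-u(y)\}+k\log\frac{1-x}{1-y}. \tag{C.6}$$
By Stirling's formula, the $\lambda_n$-average of $u-u(y)$ over $I$ is $\log\{1/(ea)\}+o(1)$, which is positive for large $K$. Averaging (C.6) and keeping the terms $U/f$ on $\Lambda$ gives
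$$\frac{Q_I(f)}{\lambda_n(I)}\ge m+\frac cLe^{(1-a)L-m}+j\Big\{\log\frac1{ea}-o(1)\Big\}-(1+\varepsilon)(\tfrac12-a)L-o(L). \tag{C.7}$$
If $m<(1-a)L-\sqrt L$, the first two terms sum to more than $L^2$.

Otherwise, use the bound on $\|f\|_r$. For $x\in I$, we have $f\ge cf(x)$ on $[x,x+1/K]$, so $\log f(x)\le r^{-1}\log K+C=\sigma L+C$. Evaluating (C.6) at $x=tL/K$ yields
$$j\{\log(a/t)+o(1)\}\ge\{1-t-\sigma-o(1)\}L=\{(1-\sigma)/2-o(1)\}L.$$
The third term of (C.7) is then at least $c_0L\ge2\varepsilon L$. The right side of (C.7) is therefore at least $\{1/2+3\varepsilon/2-o(1)\}L$.

Since $\lambda_n(I)\sim L/K$, in both cases $nQ_I(f)/2\ge(1+2\varepsilon)\Omega$ for large $K$. By (C.1), $\Pi(\mathcal A)\le2Ke^{-R(K)+\varepsilon\Omega/2}$. Combining these bounds with (C.2), (C.3), and (C.5),
$$\hat\Pi_n(\mathcal A)\le\exp[-\{3\varepsilon/4-o(1)\}\Omega]\to0.$$

The three sets cover $\{\|f\|_r\le A\}$, and the bounds hold with $\mathbb P$-probability tending to 1. This proves Lemma C.1, and hence Theorem 2. $\square$
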